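# On the Convergence Rate of the Unscented Transformation under the Best Choice of Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unscented transformation approximates the moments of $\mathbf y=f(\mathbf x)$, $f:\mathbb R^c\to\mathbb R^q$, using $2c+1$ sigma points built from a square root of the covariance matrix of $\mathbf x$. Suppose that $\mathbf x$ is elliptical with finite moments and covariance proportional to a step size $h$, and that $f$ is smooth with polynomially bounded derivatives. The errors are then $O(h^2)$ for every square root. We ask whether a root adapted to $f$ can do better. We show that if $q<c/K$, where $K$ is a very large absolute constant, a suitable root and tuning parameter reduce the error of the mean to $O(h^3)$. In the same range, for generic $f$ and small $h$, some root makes the mean exact. The linear bound on $q$ is optimal up to the constant: there are quartic maps with $q=2c-1$, and with $q=c$ when $c\not\equiv1\pmod 3$, for which every root leaves an error of order $h^2$. For the whole covariance matrix of $\mathbf y$, the corresponding threshold lies between the orders $c^{1/2}$ and $c^{3/4}$. The main tool is a theorem on polynomials of bounded degree: a single orthonormal basis reproduces the spherical averages of any collection of them whose size is at most a small multiple of the dimension.

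KEYWORDS: Unscented transformation; matrix square root; convergence rate; spherical harmonics; random rotation.

## 1. INTRODUCTION

The unscented transformation (UT) of Julier and Uhlmann (1997) supplies the means and covariance matrices needed by the unscented Kalman filter. Ahn and Chan (2011) studied its accuracy for a symmetric input with covariance matrix $\mathbf P=h\mathbf P^*$. They proved that the errors in the mean, covariance and cross-covariance are all $O(h^2)$. For the last two, this is also the rate of linear approximation. Their definition allows any square root of $\mathbf P$, and their error expansions depend on the root from order $h^2$ onward. In dimension $c$ the root has $c(c-1)/2$ free parameters, none of which costs an extra evaluation of the function. Can they be used to remove the term of order $h^2$?

Standard roots have been compared empirically (Rhudy, Gu, Gross and Napolitano 2011), and rotations of the sigma points have been tuned numerically (Duník, Straka, Šimandl and Blasch 2016). A random rotation removes the angular error on average, but not in each realization (Genz and Monahan 1998). Minnozzi and Sagliano (2026) search numerically for small rules matching prescribed moments. For a normal input, a rule that is exact for all polynomials of degree four needs at least $(c+1)(c+2)/2$ points (Stroud 1971), so a root that improves the rate must depend on the function.

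The best existence result known to us follows from Gichev's (2004) theorem on the common zeros of two Laplace eigenfunctions. It removes the leading error of *two* scalar quantities when $c\ge3$; see Remark 1. Luan and Tam (2026a, 2026b) recently developed that theorem into star-shapedness and convexity results, which again concern pairs of functions.

For elliptical inputs, we show that the number of quantities that can always be corrected is of exact order $c$. It is therefore unbounded, but far below the number of free parameters. The lower bound has a very large constant. For $c\not\equiv1\pmod3$, the upper bound already applies to maps from $\mathbb R^c$ to itself, which is the case of a state equation.

Section 2 describes the UT and its square roots. Section 3 gives the results, and Section 4 concludes. The two longer proofs are in the Appendices.

## 2. UNSCENTED TRANSFORMATION

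Let $\mathbf x$ be a random vector in $\mathbb R^c$, $c\ge2$, with mean $\mu$ and covariance matrix $\mathbf P$, and let $\mathbf y=f(\mathbf x)\in\mathbb R^q$. Write $\mathbf P_{\mathbf y}$ for the covariance matrix of $\mathbf y$ and $\mathbf P_{\mathbf{xy}}$ for the cross-covariance matrix.

A *square root* is a $c\times n$ matrix $\mathbf S=(\mathbf s_1,\dots,\mathbf s_n)$ with $\mathbf S\mathbf S^T=\mathbf P$. The ordinary UT has $n=c$. We also allow $n>c$, which amounts to augmenting $\mathbf x$ with coordinates that $f$ ignores. For a constant $\lambda>-n$, the sigma points and weights are

$$\hat{\mathbf x}^{(0)}=\mu,\quad \hat{\mathbf x}^{(\pm i)}=\mu\pm\sqrt{n+\lambda}\,\mathbf s_i,\qquad W^{(0)}=\frac{\lambda}{n+\lambda},\quad W^{(\pm i)}=\frac1{2(n+\lambda)},$$

for $1\le i\le n$. With $\hat{\mathbf y}^{(i)}=f(\hat{\mathbf x}^{(i)})$ and sums over $-n\le i\le n$, the UT estimates are

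$$\hat{\mathbf y}=\sum W^{(i)}\hat{\mathbf y}^{(i)},\qquad \hat{\mathbf P}_{\mathbf y}=\sum W^{(i)}(\hat{\mathbf y}^{(i)}-\hat{\mathbf y})(\hat{\mathbf y}^{(i)}-\hat{\mathbf y})^T,$$

$$\hat{\mathbf P}_{\mathbf{xy}}=\sum W^{(i)}(\hat{\mathbf x}^{(i)}-\mu)(\hat{\mathbf y}^{(i)}-\hat{\mathbf y})^T.$$

We use two conditions.

**(C1)** $\mathbf x=\mu+\sqrt h\,\mathbf L\mathbf z$ for $0<h\le1$, where $\mathbf L$ is invertible and $\mathbf z$ is spherically symmetric with covariance $\mathbf I$ and all moments finite. None of $\mu$, $\mathbf L$ and the law of $\mathbf z$ depends on $h$.

**(C2)** $f$ does not depend on $h$, and its derivatives up to order six are continuous and grow at most polynomially.

Under (C1), the square roots are exactly the matrices

$$\mathbf S=\sqrt h\,\mathbf L\mathbf J\mathbf U,\qquad \mathbf J=(\mathbf I_c\ \ \mathbf 0),$$

where $\mathbf U=(u_1,\dots,u_n)$ is orthogonal. Changing the sign of a column leaves the set of sigma points unchanged, so we take $\mathbf U\in SO(n)$. Choosing a root thus means choosing an orthonormal basis of $\mathbb R^n$.

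## 3. PROPERTIES OF UT UNDER A CHOSEN SQUARE ROOT

For a function $\phi$ on $\mathbb R^c$, define the error functional

$$\mathcal E\phi=E\phi(\mathbf z)-\frac{\lambda\,\phi(0)}{n+\lambda}-\frac1{2(n+\lambda)}\sum_{i=1}^n\Big\{\phi(\sqrt{n+\lambda}\,\mathbf Ju_i)+\phi(-\sqrt{n+\lambda}\,\mathbf Ju_i)\Big\}.$$

It vanishes on polynomials of degree at most two and on odd polynomials. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$, and put

$$\rho=E(z_1^4)/3,\qquad \lambda_0=\rho(n+2)-n.$$

For a normal input, $\lambda_0=2$.

Let $T$ be a quartic form on $\mathbb R^c$, and let $\bar T=\int T(\mathbf Ju)\,d\sigma(u)$. The fourth moments of $\mathbf z$ are $\rho$ times those of a standard normal vector, so $ET(\mathbf z)=\rho n(n+2)\bar T$. Hence

$$\mathcal ET=n(\lambda_0-\lambda)\bar T-(n+\lambda)\sum_{i=1}^n\{T(\mathbf Ju_i)-\bar T\}.\tag{1}$$

The choice $\lambda=\lambda_0$ removes the first term. The second depends on the root.

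Put $g(w)=f(\mu+\mathbf Lw)-f(\mu)$, and let $g_k$ be the term of degree $k$ in its Taylor expansion at $0$.

**Lemma 1.** *Assume (C1) and (C2), and fix $n$ and $\lambda$. Then, uniformly in $\mathbf U$,*

1. $E(\mathbf y)-\hat{\mathbf y}=h^2\,\mathcal E(g_4)+O(h^3)$;
2. $\mathbf P_{\mathbf y}-\hat{\mathbf P}_{\mathbf y}=h^2\,\mathcal E(g_1g_3^T+g_2g_2^T+g_3g_1^T)+O(h^3)$;
3. $\mathbf P_{\mathbf{xy}}-\hat{\mathbf P}_{\mathbf{xy}}=h^2\,\mathcal E(\mathbf Lw\,g_3^T)+O(h^3)$.

*Proof.* If $\phi$ satisfies (C2), then $\phi(\sqrt h\,w)$ differs from $\sum_{k\le5}h^{k/2}\phi_k(w)$ by at most $h^3$ times a fixed polynomial in $|w|$. Thus $\mathcal E\{\phi(\sqrt h\,\cdot)\}=h^2\mathcal E\phi_4+O(h^3)$, uniformly in $\mathbf U$. The choices $\phi=g$ and $\phi=\mathbf Lw\,g^T$ give parts 1 and 3.

For part 2, take $\phi=gg^T$. The two centering terms are the outer squares of $E(\mathbf y)-f(\mu)$ and $\hat{\mathbf y}-f(\mu)$. These vectors are $O(h)$ and differ by $O(h^2)$, so the centering terms differ by $O(h^3)$. □

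Lemma 1 attaches a quartic form to each entry of $E(\mathbf y)$, $\mathbf P_{\mathbf y}$ and $\mathbf P_{\mathbf{xy}}$. We call it the *leading form* of that entry. By (1), we need one basis that averages several leading forms correctly.

**Theorem 1.** *For each $d\ge1$ there is a constant $K_d$ with the following property. Let $p_1,\dots,p_r$ be real polynomials of degree at most $d$ on $\mathbb R^n$, and assume $n>K_dr$. Then there is a $\mathbf U\in SO(n)$ with*

$$\frac1n\sum_{i=1}^np_k(u_i)=\int p_k\,d\sigma,\qquad k=1,\dots,r.\tag{2}$$

*Moreover,*

1. *with probability at least $1-K_dr/n$, a Haar distributed basis can be turned into a solution by rotating each pair $(u_{2j-1},u_{2j})$ in its own plane;*
2. *if the restrictions of the $p_k$ to the sphere are linearly independent modulo quadratic forms, there is a solution at which the map $\mathbf U\mapsto(\sum_ip_k(u_i))_{k\le r}$ has rank $r$.*

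*Proof.* See Appendix A. □

**Theorem 2.** *Assume (C1) and (C2). Let $\lambda=\lambda_0$ and $K=K_4$. Select any $r$ entries of $E(\mathbf y)$, $\mathbf P_{\mathbf y}$ and $\mathbf P_{\mathbf{xy}}$, and let $n\ge c$ satisfy $n>Kr$. Then,*

1. *there is a $\mathbf U$, independent of $h$, for which the UT errors of all the selected entries are $O(h^3)$;*
2. *if no nontrivial linear combination of the $r$ leading forms is divisible by $|w|^2$, then this $\mathbf U$ can be chosen so that, for every sufficiently small $h$, the selected entries are computed exactly at some $\mathbf U_h=\mathbf U+O(h)$ in $SO(n)$.*

*Proof.* Let $T_1,\dots,T_r$ be the leading forms. Apply Theorem 1 to $p_k(u)=T_k(\mathbf Ju)$. Part 1 follows from (1) and Lemma 1.

For part 2, suppose that $\sum a_kp_k$ equals a quadratic form $Q$ on the sphere. By homogeneity, $\sum a_kT_k(w)=|w|^2Q(\mathbf J^Tw)$, so every $a_k$ is zero. By Theorem 1, the map $H(\mathbf U)=(\mathcal ET_k)_{k\le r}$ therefore has a zero at which its rank is $r$. Near $0\in\mathbb R^r$ it has a smooth right inverse $\iota$, with $\iota(0)$ equal to that zero.

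The vector of errors is $h^2\{H(\mathbf U)+\varepsilon_h(\mathbf U)\}$, where $\varepsilon_h$ is continuous and $|\varepsilon_h|\le Ch$. For small $h$, the map $a\mapsto-\varepsilon_h(\iota(a))$ sends the ball $|a|\le Ch$ into itself. Brouwer's theorem gives a fixed point $a_h$, and the errors vanish at $\mathbf U_h=\iota(a_h)$. □

**Remark 1.** Let $n=c$. For $r\le2$, part 1 follows from known results in much smaller dimensions. The sum in (1) equals $\sum_iY(u_i)$, where $Y$ is the spherical harmonic component of $T$ of degree four. It has mean zero on the connected group $SO(c)$, which settles $r=1$. All such sums lie in one eigenspace of the Laplacian of $SO(c)$. Gichev (2004) proved that two eigenfunctions with the same nonzero eigenvalue have a common zero on any closed connected Riemannian manifold with vanishing first de Rham cohomology. This settles $r=2$ for $c\ge3$.

**Remark 2.** For the ordinary UT, Theorem 2 covers the mean when $q<c/K$, and the mean together with all variances when $2q<c/K$. It covers the mean and all of $\mathbf P_{\mathbf y}$ when $q(q+3)/2<c/K$. In that range the covariance error is $O(h^3)$, whereas that of linear approximation is in general of order $h^2$.

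For the mean, the condition in part 2 holds whenever the fourth derivatives of $f$ at $\mu$ avoid a proper algebraic set. Indeed, the quartic forms modulo $|w|^2$ form a space of dimension at least $c>q$. Without some such condition, the order $h^3$ cannot be improved. Take $\mathbf z$ normal and $g=(|w|^4,|w|^6)$. For every root, the first error is $c(2-\lambda)h^2$, and at $\lambda=2$ the second is $2c(c+2)h^3$.

We now show that the linear bound on $r$ is optimal up to the constant.

**Theorem 3.** *Assume (C1), and let $n=c$. In each case below there is a polynomial map $f:\mathbb R^c\to\mathbb R^q$ with the following property. For every $\lambda>-c$ there is a $\delta>0$ such that the stated error has norm at least $\delta h^2$, for all $h$ and all square roots.*

1. *The error $E(\mathbf y)-\hat{\mathbf y}$, with $f$ quartic and $q=2c-1$. If $c\not\equiv1\pmod3$, one can take $q=c$ and $\delta=(c+\lambda)/(c+2)^2$.*
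2. *The error $\mathbf P_{\mathbf{xy}}-\hat{\mathbf P}_{\mathbf{xy}}$, with $f$ cubic and $q=2$. If $c\not\equiv1\pmod3$, one can take $q=1$.*
3. *The error $\mathbf P_{\mathbf y}-\hat{\mathbf P}_{\mathbf y}$, with $f$ quadratic and some $q\le5c^{3/4}$, provided $c\ge9$.*

*Proof.* See Appendix B. □

**Remark 3.** Let $q_{\rm mean}(c)$ be the largest $q$ such that, for every $f$ satisfying (C2), some constant $\lambda$ and some $c\times c$ roots give a mean error of $o(h^2)$. The roots may depend on both $f$ and $h$. Define $q_{\rm cov}$ and $q_{\rm cross}$ in the same way for $\mathbf P_{\mathbf y}$ and $\mathbf P_{\mathbf{xy}}$. Theorems 2 and 3 give, up to absolute constants,

$$q_{\rm mean}(c)\asymp c,\qquad c^{1/2}\lesssim q_{\rm cov}(c)\lesssim c^{3/4},\qquad q_{\rm cross}(c)\le1.$$

With Remark 1, we also get $q_{\rm mean}(2)=1$ and $q_{\rm mean}(3)=2$. Gustafsson and Hendeby (2012) observed that the UT can miss the covariance of a quadratic map. Part 3 shows that a map with only $o(c)$ outputs can defeat all roots at once.

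**Remark 4.** The obstruction at $q=c$ disappears if the number of points is increased by a constant factor. With $n=\lfloor Kc\rfloor+1$, Theorem 2 gives a mean error of $O(h^3)$ for any $f:\mathbb R^c\to\mathbb R^c$ satisfying (C2). The rule has $O(c)$ points, reproduces $\mu$ and $\mathbf P$, and has positive weights when $\mathbf z$ is normal. Carathéodory's theorem would guarantee only $O(c^2)$ points, because it counts each entry of $\mathbf P$ as a constraint.

**Remark 5.** Spherical symmetry in (C1) cannot be weakened to the central symmetry assumed by Ahn and Chan (2011). Let $\mathbf z$ be uniform on $\{-1,1\}^c$, let $n=c$, and take $g=(|w|^4,\sum_kw_k^4)$. The two errors in the mean are

$$-c\lambda h^2\qquad\text{and}\qquad\Big\{c-(c+\lambda)\sum_{k,i}U_{ki}^4\Big\}h^2.$$

By the Cauchy–Schwarz inequality, $\sum U_{ki}^4\ge1$, with equality exactly when every $U_{ki}^2=1/c$. So the rate can be improved for this pair if and only if a Hadamard matrix of order $c$ exists. This fails for every odd $c\ge3$.

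## 4. CONCLUSION

Under (C1) and (C2), the choice of square root can raise the error rate of the UT from $h^2$ to $h^3$ for a number of moment entries proportional to the input dimension, and in general for no larger order.

The constant $K$ produced by our proof is enormous. Theorem 2 therefore identifies an order of growth, and gives no guarantee in the dimensions met in practice. The root also depends on derivatives of $f$, so the result describes what the UT can achieve rather than a derivative-free algorithm. We have not determined the order of $q_{\rm cov}(c)$. Nor do we know whether $q_{\rm mean}(c)=c-1$ beyond $c=2,3$.

## APPENDIX A. DERIVATION OF RESULTS FOR THEOREM 1

We start from a random basis and correct it by plane rotations. Deforming points into an exact rule is the approach of Bondarenko, Radchenko and Viazovska (2013) and Kane (2015). Hayakawa, Oberhauser and Lyons (2022) used hypercontractivity to construct rules from $O(r)$ independent points with adjustable weights. Here the weights are fixed and the points must stay orthogonal. Plane rotations are also used in the study of linear images of orbits (Lau, Ng and Tsing 2016).

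Steps 2 to 4 adapt the small-ball method of Koltchinskii and Mendelson (2015), with a smoothing argument in the spirit of Oliveira (2016). Step 5 is the gradient argument of Polyak (1963).

Assume $n\ge5$, and let $\mathbf U$ be Haar distributed on $SO(n)$. Put $m=\lfloor n/2\rfloor\ge n/3$. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, and let $p^{(k)}$ be the component of a polynomial $p$ in $\mathcal H_k$. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to $\sigma$. We use three known facts.

**(F1)** (Funk–Hecke formula; see Dai and Xu 2013.) For unit vectors $a,b$,

$$E\{p(\mathbf Ua)p(\mathbf Ub)\}=\sum_k\|p^{(k)}\|_2^2\,\Gamma_k(a^Tb).$$

Here $\Gamma_k$ is the Gegenbauer polynomial with $\Gamma_k(1)=1$. It has the parity of $k$ and satisfies

$$(1-t^2)\Gamma_k''-(n-1)t\,\Gamma_k'+k(k+n-2)\Gamma_k=0,\qquad \Gamma_{k+2}(0)=-\frac{k+1}{k+n-1}\Gamma_k(0).$$

In particular,

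$$|\Gamma_k(0)|\le\frac3{n^2-1}\le\frac1{2(n-1)}\qquad\text{for }k\notin\{0,2\}.\tag{A.1}$$

**(F2)** (Hypercontractivity; Beckner 1992.) For $Y\in\mathcal H_k$, $\|Y\|_4\le3^{k/2}\|Y\|_2$. By the triangle and Cauchy–Schwarz inequalities, $\|p\|_4\le3^d\|p\|_2$ when $p$ has degree at most $d$.

**(F3)** (Barthe, Cordero-Erausquin, Ledoux and Maurey 2011, Proposition 11 of the arXiv version.) If $\xi_j\ge0$ depends only on $(u_{2j-1},u_{2j})$, then

$$E\prod_{j=1}^m\xi_j\le\prod_{j=1}^m(E\xi_j^2)^{1/2}.$$

**Step 1: Reduction.** Every orthonormal basis satisfies (2) on $\mathcal H_0\oplus\mathcal H_2$, the space of quadratic forms. Delete these components from the $p_k$, and replace the resulting functions by an orthonormal basis of their span in $L^2(\sigma)$. If the span is zero, there is nothing to prove. Otherwise this can only decrease $r$, and we write $r$ for the new number. Let $\Phi$ be the $\mathbb R^r$-valued function formed by that basis.

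We seek a zero of $F(\mathbf U)=\sum_i\Phi(u_i)$. By (F1) and (A.1), each coordinate of $F$ has second moment at most $n+n/2$. Thus

$$E|F(\mathbf U)|^2\le2nr.\tag{A.2}$$

For $j\le m$, define

$$\gamma_j(t)=\Phi(u_{2j-1}\cos t+u_{2j}\sin t)+\Phi(-u_{2j-1}\sin t+u_{2j}\cos t).$$

Rotating the $j$th pair through the angle $\theta_j$, for every $j$, changes $F(\mathbf U)$ into

$$G(\theta)=F(\mathbf U)+\sum_{j=1}^m\{\gamma_j(\theta_j)-\gamma_j(0)\},\qquad\theta\in\mathbb R^m.$$

**Step 2: One plane.** Fix a unit vector $a\in\mathbb R^r$, and put $p=a^T\Phi$ and $\chi=a^T\gamma_j$. Then $\|p\|_2=1$, and $\chi$ is a random trigonometric polynomial of degree at most $d$. By (F1),

$$E\{\chi(t)\chi(t')\}=\sum_k\|p^{(k)}\|_2^2\,\Lambda_k(t-t'),\qquad \Lambda_k(t)=2\Gamma_k(\cos t)+\Gamma_k(\sin t)+\Gamma_k(-\sin t).$$

Evaluate the differential equation in (F1) at $1$ and at $0$, and use (A.1). For $k\notin\{0,2\}$ this gives

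$$-\Lambda_k''(0)=2\Gamma_k'(1)-2\Gamma_k''(0)=2k(k+n-2)\Big\{\frac1{n-1}+\Gamma_k(0)\Big\}\ge1.$$

Therefore

$$E\chi'(0)^2\ge1.\tag{A.3}$$

Write $\|\chi\|$ for the root mean square of $|\chi|$ over a period. Applying the Cauchy–Schwarz inequality to the Fourier coefficients gives

$$M(\chi):=\max(\|\chi'\|_\infty,\|\chi''\|_\infty)\le D\|\chi\|,\qquad D=d^2\sqrt{2d}.$$

By (F2), $E\chi(t)^4\le(2\cdot3^d)^4$ for every $t$. Hence $EM(\chi)^4\le B^4$, where $B=2\cdot3^dD$. The Paley–Zygmund inequality with (A.3), and Markov's inequality, now give

$$P\{|\chi'(0)|\ge\tfrac12\}\ge\frac9{16B^4},\qquad P\{M(\chi)>2B^2\}\le\frac1{16B^4}.\tag{A.4}$$

For any trigonometric polynomial $\chi$ of degree at most $d$, define

$$\psi(\chi)=\min\Big\{1,\ \inf_{t\in\mathbb R}\big(|\chi'(t)|+|t|\big)\Big\}.$$

Then $0\le\psi\le1$, $\psi(s\chi)\ge\psi(\chi)$ for $s\ge1$, and

$$|\psi(\chi)-\psi(\tilde\chi)|\le D\|\chi-\tilde\chi\|.\tag{A.5}$$

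If $|\chi'(0)|\ge1/2$ and $M(\chi)\le2B^2$, then for every $t$,

$$|\chi'(t)|+|t|\ge\frac{|\chi'(t)|+2B^2|t|}{2B^2}\ge\frac{|\chi'(0)|}{2B^2}\ge\frac1{4B^2}.$$

By (A.4), this event has probability at least $1/(2B^4)$. Put $\kappa=1/(32B^6)$, which depends only on $d$. We have shown that

$$E\psi(a^T\gamma_j)\ge4\kappa\qquad\text{whenever }|a|\ge1.\tag{A.6}$$

**Step 3: All planes, one direction.** Fix $a$ with $|a|\ge1$. Put $\psi_j=\psi(a^T\gamma_j)$ and $\Psi(a)=\sum_j\psi_j$, and let

$$\xi_j=\exp\{-2\kappa(\psi_j-E\psi_j)\}.$$

Hoeffding's lemma gives $E\xi_j^2\le e^{2\kappa^2}$, so (F3) gives $E\prod\xi_j\le e^{\kappa^2m}$. If $\Psi(a)\le3\kappa m$, then $\prod\xi_j\ge e^{2\kappa^2m}$ by (A.6). Thus

$$P\{\Psi(a)\le3\kappa m\}\le e^{-\kappa^2m}.\tag{A.7}$$

**Step 4: All directions.** Put $\nu=n/r$, and assume $\nu\ge5$. Normalize volume in $\mathbb R^r$ so that the unit ball has volume one. Define

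$$\mathcal B=\{a:1\le|a|\le3,\ \Psi(a)\le3\kappa m\},\qquad A=\sum_{j=1}^m\|\gamma_j\|^2,\qquad \eta=\frac{\kappa}{4D\sqrt\nu}<1.$$

By (A.7) and Fubini's theorem, $E\,\mathrm{vol}(\mathcal B)\le3^re^{-\kappa^2m}$. Also $EA\le4mr$, because $\int|\Phi|^2d\sigma=r$. Since $m\ge r\nu/3$, Markov's inequality gives

$$P\{A>4mr\nu\}\le\frac1\nu,\qquad P\Big\{\mathrm{vol}(\mathcal B)\ge\frac{\eta^r}2\Big\}\le2\Big(\frac{12D\sqrt\nu}{\kappa}\,e^{-\kappa^2\nu/3}\Big)^r.$$

Choose $\nu_d\ge5$, depending only on $d$, so that the expression in parentheses is at most $1/\nu$ whenever $\nu\ge\nu_d$. For such $\nu$, with probability at least $1-3/\nu$,

$$A\le4mr\nu\qquad\text{and}\qquad\mathrm{vol}(\mathcal B)<\eta^r/2.\tag{A.8}$$

We claim that (A.8) implies

$$\Psi(b)\ge2\kappa m\qquad\text{for every }b\text{ with }|b|=2.\tag{A.9}$$

Hold $\mathbf U$ fixed, and let $\zeta$ be uniform on the ball of radius $\eta$ about $0$. Its covariance matrix is $\eta^2\mathbf I/(r+2)$. By (A.5),

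$$E_\zeta|\Psi(b+\zeta)-\Psi(b)|\le\frac{D\eta}{\sqrt r}\sum_j\|\gamma_j\|\le D\eta\sqrt{\frac{mA}r}\le\frac{\kappa m}2.$$

So $|\Psi(b+\zeta)-\Psi(b)|\le\kappa m$ on at least half of that ball. Moreover, $1\le|b+\zeta|\le3$. If $\Psi(b)<2\kappa m$, it follows that $\mathrm{vol}(\mathcal B)\ge\eta^r/2$, contrary to (A.8). This proves (A.9).

**Step 5: Descent to a zero.** Put $R=\kappa\sqrt m$. The Jacobian matrix $G'(\theta)$ has columns $\gamma_j'(\theta_j)$. For any unit vector $a$ and any $\theta$, (A.9) and the definition of $\psi$ give

$$2\kappa m\le\Psi(2a)\le\sum_j\big(2|a^T\gamma_j'(\theta_j)|+|\theta_j|\big)\le\sqrt m\,\big(2|G'(\theta)^Ta|+|\theta|\big).$$

Consequently,

$$|G'(\theta)^Ta|\ge R/2\qquad\text{whenever }|a|=1\text{ and }|\theta|\le R.\tag{A.10}$$

By (A.2) and Markov's inequality,

$$P\{|G(0)|>R^2/4\}\le\frac{32nr}{\kappa^4m^2}\le\frac{288}{\kappa^4\nu}.$$

Set $K_d=\max(\nu_d,\,3+288\kappa^{-4})$. If $\nu>K_d$, then (A.10) and the bound $|G(0)|\le R^2/4$ hold together with probability at least $1-K_d/\nu>0$.

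On this event, follow the gradient flow

$$\dot\theta=-G'(\theta)^TG(\theta),\qquad\theta(0)=0.$$

It exists for all time, because $G$ is smooth and periodic. While $|\theta|\le R$ and $G\ne0$, (A.10) gives $|\dot\theta|\ge R|G|/2$. Hence

$$\frac{d}{d\tau}|G(\theta(\tau))|=-\frac{|\dot\theta|^2}{|G|}\le-\frac R2|\dot\theta|\le-\frac{R^2}4|G|.$$

The first inequality bounds the length of the path by $2|G(0)|/R\le R/2$. The path therefore never leaves the ball $|\theta|\le R$, and it converges to a point $\theta^*$. The second inequality shows that $|G|$ decays exponentially, so $G(\theta^*)=0$. This proves (2) and part 1.

By (A.10), $G'(\theta^*)$ has rank $r$, and so $F$ has rank $r$ at the rotated basis. Under the hypothesis of part 2, Step 1 does not reduce $r$, and the map in part 2 is an invertible affine transformation of $F$. This proves part 2. □

## APPENDIX B. DERIVATION OF RESULTS FOR THEOREM 3

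We specify a homogeneous map $g$ and set $f(\mathbf x)=g(\mathbf L^{-1}(\mathbf x-\mu))$. For quartic $g$, the error in the mean is exactly $h^2\mathcal Eg$. For cubic $g$, the error in the cross-covariance is exactly $h^2\mathbf L\,\mathcal E(wg^T)$. Since $SO(c)$ is compact, it suffices in each case to show that the coefficient of $h^2$ never vanishes. Let $v_i$ and $v_i'$ be the first and second coordinates of $u_i$.

**Parts 1 and 2 for $c\not\equiv1\pmod3$.** Put

$$\alpha=\frac3{c+2},\qquad C(w)=w_1^3-\alpha w_1|w|^2.$$

Take $g(w)=C(w)w$ for part 1 and $g=C$ for part 2. In both cases we must bound $\mathcal E(Cw)$ from below.

Every component of $C(w)w$ has spherical average zero. For the first component, the average is $3/\{c(c+2)\}-\alpha/c=0$. For the others it vanishes by symmetry. Thus (1) gives

$$\mathcal E(Cw)=-(c+\lambda)\sum_iC(u_i)u_i.$$

Put $t_i=v_i^2/\alpha$. Since the $u_i$ are orthonormal,

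$$|\mathcal E(Cw)|^2=(c+\lambda)^2\alpha^3\sum_it_i(t_i-1)^2,\qquad\sum_it_i=\frac{c+2}3.\tag{B.1}$$

Let $\epsilon_i$ be the distance from $t_i$ to $\{0,1\}$. The number $(c+2)/3$ is at distance $1/3$ from the integers, so $\sum\epsilon_i\ge1/3$. Checking the cases $t_i\le1/2$ and $t_i\ge1/2$ separately shows that $t_i(t_i-1)^2\ge\epsilon_i^2/2$. By (B.1) and the Cauchy–Schwarz inequality,

$$|\mathcal E(Cw)|^2\ge\frac{(c+\lambda)^2\alpha^3}{18c}\ge\frac{(c+\lambda)^2}{(c+2)^4}.$$

**Parts 1 and 2 for every $c\ge2$.** For part 2, take $g=(w_1^3,\,w_1^2w_2)$. For part 1, let $g$ list the $2c-1$ distinct components of the vectors $w_1^3w$ and $w_1^2w_2w$. We must show that $\mathcal E(w_1^3w)$ and $\mathcal E(w_1^2w_2w)$ cannot both vanish.

We have $E(z_1^3\mathbf z)=3\rho e_1$ and $E(z_1^2z_2\mathbf z)=\rho e_2$, where $e_1,e_2$ are the first two coordinate vectors. Therefore

$$u_i^T\mathcal E(w_1^3w)=v_i\{3\rho-(c+\lambda)v_i^2\},\qquad u_i^T\mathcal E(w_1^2w_2w)=v_i'\{\rho-(c+\lambda)v_i^2\}.$$

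Choose $i$ with $v_i'\ne0$. If the second expression is zero, then $(c+\lambda)v_i^2=\rho>0$. The first expression is then $2\rho v_i\ne0$.

**Part 3.** Let $c\ge9$ and $b=\lceil3\sqrt c\,\rceil$, so that $b\le c$. Let $\mathcal Q$ be the space of traceless quadratic forms in $w_1,\dots,w_b$. Its dimension is $N=b(b+1)/2-1\ge4c$. For $Q\in\mathcal Q$, the true mean and the UT mean are both zero. The error in the covariance of $Q,Q'\in\mathcal Q$ is therefore exactly $h^2\beta(Q,Q')$, where

$$\beta(Q,Q')=E\{Q(\mathbf z)Q'(\mathbf z)\}-(c+\lambda)\sum_{i=1}^cQ(u_i)Q'(u_i).$$

The first term is positive definite on $\mathcal Q$, and the second has rank at most $c$. So the rank $\ell$ of $\beta$ is at least $3c$.

The form $\beta$ is a polynomial function of $\lambda$ and of the first $b$ rows of $\mathbf U$. As these vary, $\beta$ ranges over a semialgebraic set $\mathcal S$ with

$$\dim\mathcal S\le1+bc-b(b+1)/2\le bc.$$

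Put $k=\lfloor\sqrt{bc}\rfloor+1$. Then $k^2>bc$ and $2k\le2c+2\le\ell$. For $\beta\in\mathcal S$, define

$$Z_\beta=\{(X,Y)\in\mathcal Q^k\times\mathcal Q^k:\ \beta(X_a,Y_{a'})=0\text{ for all }a,a'\le k\}.$$

Split $Z_\beta$ according to the dimension $j$ of the span of the functionals $\beta(X_a,\cdot)$, where $0\le j\le k$. The tuples $X$ with a given $j$ have codimension $(k-j)(\ell-j)$, as do the $k\times\ell$ matrices of rank $j$. For each such $X$, the admissible $Y$ form a subspace of codimension $jk$. Since $\ell-j\ge k$, the codimension of $Z_\beta$ is at least

$$\min_j\{(k-j)(\ell-j)+jk\}\ge k^2.$$

It follows that the semialgebraic set $\bigcup_{\beta\in\mathcal S}Z_\beta$ has dimension at most $2kN-k^2+bc<2kN$. Choose $(X,Y)$ outside it, and put

$$g=(X_1,\dots,X_k,Y_1,\dots,Y_k).$$

For every $\lambda$ and $\mathbf U$, some entry $h^2\beta(X_a,Y_{a'})$ of the covariance error is nonzero. Finally, $b\le\frac{10}3\sqrt c$, so

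$$q=2k\le2\sqrt{10/3}\;c^{3/4}+2\le5c^{3/4}.\qquad\square$$
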